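\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}

\title{Dimension-Free Iteration Complexity of\\ Noisy Variational Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational quantum algorithms (VQA) are trained on noisy devices, often by simultaneous perturbation stochastic approximation (SPSA). For general circuits, the known bounds on the number of circuit runs needed to reach a stationary point grow polynomially with the number $p$ of parameters. This is so for SPSA and for the parameter shift rule alike.

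We show that gate noise removes the dependence on $p$, and we characterize the noise channels that do so. Suppose that the generator of each rotation lies in the Kraus span of the noise that follows it, as it does for depolarizing noise and amplitude damping. Then a variant of SPSA finds an $\epsilon$-stationary point of the device's objective with a number of single-shot runs that is polynomial in $1/\epsilon$ and the inverse noise strength, and independent of $p$, the width and the depth. For a fixed channel and arbitrary rotations, a bound independent of $p$ exists if and only if the Kraus span is the full matrix algebra. Methods that see only single-shot parameter shift estimates still need $\Omega(p)$ runs. If the noise contains dephasing of strength $\lambda$, and stationarity may be measured at up to twice that strength, the optimal number of runs for large $p$ is $\Theta(\lambda^{-2}\epsilon^{-4})$, and SPSA attains it. The upper bounds rest on an exact descent identity for SPSA that holds for every bounded function.
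\end{abstract}

\section{Introduction}

A variational quantum algorithm \cite{Cerezo} alternates between a quantum device, which runs a circuit with $p$ tunable angles, and a classical optimizer, which updates them. Its cost is counted in circuit runs, or \emph{shots}. Two kinds of optimizer are in wide use. The \emph{parameter shift rule} (PSR) \cite{Mitarai,Schuld} estimates one partial derivative at a time, with no discretization error. SPSA \cite{Spall} perturbs all angles at once and needs two evaluations per iteration, but its gradient estimate is noisier and inexact.

Kungurtsev, Korpas, Marecek and Zhu \cite{KKMZ} asked whether hardware noise explains the popularity of SPSA. They observed that noise biases the evaluations, and they proved that after $K$ iterations the expected squared gradient is $O(K^{-1/2})$ plus a floor. For the two-point method with perturbation size $c$, bias $b$ and smoothness constant $L$, their floor is
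\begin{equation}\label{eq:oldfloor}
\frac{2b^2}{c^2}+\frac{c^2}{2}L(p+3)^3 .
\end{equation}
Their SPSA bound also depends on $p$, and their best bound is the one for the PSR. Yet in their experiments SPSA kept pace with the PSR, iteration for iteration. Later analyses retain polynomial factors in $p$. The prevailing view is that SPSA only moves a factor of $p$ from the cost of an iteration to the number of iterations \cite{Coyle}.

These analyses treat noise as an error added to the objective. Noise also restricts which objectives a device can realize. We show that this restriction is strong enough to remove $p$ from the complexity.

\paragraph{Our contribution}
Let $f$ be the objective realized by the noisy device, normalized so that every shot lies in $[-1,1]$.
\begin{enumerate}
\item If each generator lies in the Kraus span of its noise channel, with strength $\gamma$, then SPSA reaches $\E\|\nabla f\|^2\le\epsilon^2$ with a number of shots polynomial in $1/(\gamma\epsilon^2)$, whatever the rest of the circuit is (Theorem~\ref{th:span}).
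\item This gives a dichotomy. A noise channel admits a shot bound independent of $p$ exactly when its Kraus span is full. Otherwise every algorithm needs $\Omega(\min\{p^2,p/\epsilon^2\})$ shots (Theorem~\ref{th:dich}).
\item For noise that contains dephasing, we obtain faster rates from any starting point, one of which is minimax optimal. SPSA also reproduces the learning curve of exact gradient descent at a cost independent of $p$ (Theorems~\ref{th:deph} and~\ref{th:lower}).
\item On such circuits, methods based on single-shot PSR estimates need $\Omega(p)$ shots (Theorem~\ref{th:psr}). The advantage of SPSA is therefore unbounded, which answers the question of \cite{KKMZ}.
\end{enumerate}

The starting point is a change of potential function. An SPSA step displaces all $p$ coordinates at random, and the usual analysis charges this displacement to the trace of the Hessian. We measure progress by the Gaussian smoothing $f_{c_k}$ of the objective, and we lower $c_k^2$ at each iteration by exactly the variance that the step injects. The two effects cancel, and every step becomes a descent step in expectation (Theorem~\ref{th:general}). Quantum noise is what lets us pass from $f_{c_k}$ back to $f$ without reintroducing $p$.

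Section~\ref{sec:back} gives the model and reviews earlier work. Section~\ref{sec:new} states the results, and Section~\ref{sec:conc} discusses their limits. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:noise} checks the assumptions for standard channels.

\section{Background}\label{sec:back}

\subsection{Variational Quantum Algorithms on Noisy Devices}

We consider circuits on a finite-dimensional register that prepare
\begin{equation}\label{eq:circuit}
\rho(\bt)=\cW_p\circ\cE_p\circ\cU_p(\theta_p)\circ\cdots\circ\cW_1\circ\cE_1\circ\cU_1(\theta_1)\,(\rho_0).
\end{equation}
Here $\cU_j(t)$ is conjugation by $e^{-\im tH_j/2}$, where $H_j$ is Hermitian and $H_j^2=I$. The channel $\cE_j$ is the noise of that gate. The channels $\cW_j$ are arbitrary, and contain the fixed gates and all other errors. Neither $\cE_j$ nor $\cW_j$ depends on $\bt$.

A shot applies a fixed measurement, which may include read-out error, to a fresh copy of $\rho(\bt)$. It returns a number in $[-1,1]$ with mean
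\[
f(\bt)=\Tr(O\rho(\bt)),\qquad \|O\|\le1 .
\]
The optimizer accesses the circuit only through these numbers. The objective is a trigonometric polynomial,
\[
f(\bt)=\sum_{\omega\in\{-1,0,1\}^p}\hat f(\omega)e^{\im\omega\cdot\bt},
\]
and $|\omega|$ denotes the number of nonzero entries of $\omega$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The \emph{Kraus span} of a channel $\cE(\rho)=\sum_lE_l\rho E_l^\dagger$ is
\[
\cS(\cE)=\operatorname{span}\{E_l^\dagger E_{l'}\}_{l,l'} .
\]
It is familiar from quantum metrology. Many uses of $\cE\circ\cU(t)$ can estimate $t$ with Heisenberg scaling precisely when the generator lies outside $\cS(\cE)$ \cite{FI,DM,ZZPJ,ZJ}.

\subsection{The Parameter Shift Rule}

For the circuits \eqref{eq:circuit},
$\partial_jf(\bt)=\frac12[f(\bt+\frac\pi2e_j)-f(\bt-\frac\pi2e_j)]$.
A \emph{single-shot PSR estimate} \cite{Sweke} draws a uniform sign $s$, takes one shot $F$ at $\bt+s\frac\pi2e_j$, and reports only $sF$. Its mean is $\partial_jf(\bt)$. Since $|\partial_j^2f|\le1$, the standard analysis of random coordinate descent with these estimates gives
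\begin{equation}\label{eq:rcd}
\E\|\nabla f\|^2\le 2p/\sqrt N
\end{equation}
at a random iterate after $N$ shots.

\subsection{Gaussian Smoothing}

For measurable $f:\R^p\to[-1,1]$ and $\bD\sim N(0,I)$, let $f_c(\bt)=\E f(\bt+c\bD)$. We use four standard facts.
\begin{itemize}
\item[(G1)] We have $\nabla f_c(\bt)=\E[f(\bt+c\bD)\bD]/c$ and $\nabla^2f_c(\bt)=\E[f(\bt+c\bD)(\bD\bD^\top-I)]/c^2$. Testing against a vector or a symmetric matrix and applying Cauchy--Schwarz gives $\|\nabla f_c\|\le1/c$ and $\|\nabla^2f_c\|_F\le\sqrt2/c^2$.
\item[(G2)] (Poincar\'e inequality.) A Lipschitz vector-valued $h$ satisfies $\E\|h(\bD)-\E h(\bD)\|^2\le\E\|\nabla h(\bD)\|_F^2$.
\item[(G3)] For $0\le r\le1$, the operator $T_rG(z)=\E G(rz+\sqrt{1-r^2}\,\bD)$ is self-adjoint on Gaussian $L^2$ and multiplies Hermite polynomials of degree $n$ by $r^n$.
\item[(G4)] (Talagrand \cite{Talagrand}.) A random vector $Z$ can be coupled with $\zeta\sim N(0,I)$ so that $\E\|Z-\zeta\|^2\le2\,\mathrm{KL}(\mathrm{law}(Z)\,\|\,N(0,I))$.
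\end{itemize}

\subsection{A Review of Guarantees for Training VQAs}

Besides \cite{KKMZ}, there are analyses of stochastic gradient descent \cite{Sweke}, random coordinate descent \cite{Ding}, directional derivative methods \cite{Coyle}, finite-shot SPSA \cite{Qin} and variance reduction \cite{Nguyen}. For general circuits, all of their shot counts grow polynomially with $p$. Polylogarithmic dependence is possible for gradient estimation if one can process several copies of the state coherently \cite{Abbas}, which our model does not allow. Harrow and Napp \cite{HN} gave noiseless problems on which derivative measurements beat every zero-order method. Theorem~\ref{th:psr} is a separation in the opposite direction.

The description of dephasing as a random error in the angle is well known \cite{DKG,Ito}. So is the damping of high Fourier modes by Pauli noise, which has been used for classical simulation \cite{Fontana}.

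\subsection{A Review of Dimension Dependence in Zero-Order Optimization}

For $L$-smooth functions, zero-order methods pay a factor of $p$ \cite{GL,NS}, and this is unavoidable \cite{Xia}. The factor can be replaced by a bound on the trace norm of the Hessian or on the sum of its positive eigenvalues \cite{Malladi,Yue,TraceNorm,Peng}. These are the closest dimension-free results. They do not give ours, because a circuit with constant noise can have Hessian trace of order $\sqrt p$ (Appendix~\ref{app:psr}).

Gaussian smoothing is used against bounded evaluation errors in \cite{Jin}. Graduated optimization shrinks the smoothing radius to avoid poor minima \cite{Hazan,Iwakiri}. A potential that averages over the noise still to come is the idea behind the F\"ollmer drift \cite{Lehec} and random playout in online learning \cite{RSS}. To our knowledge, the resulting identity for SPSA is new.

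\section{New Iteration Complexity Results}\label{sec:new}

We study the following method, which we call \emph{annealed SPSA}. Given $\bt_0$, a budget $K\ge1$ and $c>0$, put
\begin{equation}\label{eq:schedule}
a=\frac{c}{\sqrt{2K}},\qquad c_k^2=c^2-ka^2,\qquad \alpha_k=ac_k .
\end{equation}
For $k=0,\dots,K-1$:
\begin{enumerate}
\item Draw $\bD_k\sim N(0,I)$ and take one evaluation $F_k^\pm$ at each of $\bt_k\pm c_k\bD_k$.
\item Draw a sign $s_k\in\{\pm1\}$ with mean $(F_k^+-F_k^-)/2$.
\item Set $\bt_{k+1}=\bt_k-as_k\bD_k$.
\end{enumerate}
The method uses $2K$ shots. Averaged over $s_k$, its step is $-\alpha_k\frac{F_k^+-F_k^-}{2c_k}\bD_k$, the Gaussian form of the SPSA step with gain $\alpha_k$. We write $\hat\bt_k=\bt_k+c_k\bD_k$, and we let $R$ be an independent uniform index in $\{0,\dots,K-1\}$.

\paragraph{Non-Asymptotic Guarantees for Bounded Objectives}

The first result involves no quantum structure. It allows a bias that may depend on the query and on the whole history.

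\begin{assumption}\label{as:eval}
The function $f:\R^p\to[-1,1]$ is measurable. Each evaluation lies in $[-1,1]$. Its conditional mean, given all that precedes it, is within $b\in[0,1]$ of the value of $f$ at the query point.
\end{assumption}

\begin{theorem}\label{th:general}
Under Assumption~\ref{as:eval}, for every $p$ and every $\bt_0$:
\begin{enumerate}
\item We have $\displaystyle\E\|\nabla f_{c_R}(\bt_R)\|^2\le\frac{8}{c^2\sqrt K}+\frac{2b^2}{c^2}$. If $b=0$, the bound is $4/(c^2\sqrt K)$, and $\E f(\hat\bt_k)$ is nonincreasing in $k$.
\item If $f\in C^2$ and $\|\nabla^2f\|_F\le\Lambda$ everywhere, then $\E\|\nabla f(\hat\bt_R)\|^2$ is at most the bound in part 1 plus $c^2\Lambda^2$. The best $c$ gives
\[
\E\|\nabla f(\hat\bt_R)\|^2\le\Lambda\,(6K^{-1/4}+3b).
\]
\end{enumerate}
\end{theorem}

Thus the floor \eqref{eq:oldfloor} becomes $2b^2/c^2+c^2\Lambda^2$. In the results on circuits below, $f$ is the device objective, so Assumption~\ref{as:eval} holds with $b=0$.

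\paragraph{Guarantees under General Gate Noise}

\begin{assumption}\label{as:span}
There is $\gamma\in(0,1]$ such that, for each $j$, we can write $H_j=\sum_{l,l'}(Q_j)_{ll'}E_l^\dagger E_{l'}$. Here the $E_l$ are Kraus operators of $\cE_j$, and $Q_j$ is Hermitian with $\|Q_j\|\le\gamma^{-1/2}$.
\end{assumption}

This is a quantitative form of $H_j\in\cS(\cE_j)$. The noise need not be unital, and the optimizer needs to know nothing about it except $\gamma$. The next two theorems are our main results.

\begin{theorem}\label{th:span}
There is an absolute constant $C_0$ with the following property. Let a circuit \eqref{eq:circuit} satisfy Assumption~\ref{as:span}. Run annealed SPSA with $c^2=\frac{\gamma}{16}K^{-5/14}$, from $\bt_0$ uniform on $[0,2\pi)^p$. Then
\[
\E\|\nabla f(\bt_R)\|^2\le\frac{C_0}{\gamma K^{1/7}} .
\]
\end{theorem}

Now fix a channel $\cE$ on $\C^D$. Consider all circuits \eqref{eq:circuit} in which each of the $p$ rotations acts on a $D$-dimensional subsystem and is followed by $\cE$ on that subsystem. Let $N_\cE(\epsilon,p)$ be the least $N\ge1$ for which some algorithm, using at most $N$ shots, achieves $\E\|\nabla f\|^2\le\epsilon^2$ at its output on all these circuits. Algorithms may be adaptive and randomized.

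\begin{theorem}\label{th:dich}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item If $\cS(\cE)=\C^{D\times D}$, then $N_\cE(\epsilon,p)\le C_\cE\,\epsilon^{-14}$ for all $p$, where $C_\cE$ depends only on $\cE$.
\item Otherwise, $N_\cE(\epsilon,p)\ge\min\{p^2,\;p/(160\epsilon^2)\}$ for all $p$.
\end{enumerate}
If $\cE$ is a Pauli channel and all generators are restricted to one Pauli string $H$, the same dichotomy holds with the condition $H\in\cS(\cE)$.
\end{theorem}

The bias and smoothness hypotheses of \cite{KKMZ} transfer the guarantee to the noiseless objective $f^{\rm id}$.

\begin{corollary}\label{cor:ideal}
In Theorem~\ref{th:span}, suppose also that $|f-f^{\rm id}|\le b$ and that both functions have $L$-Lipschitz gradients. Then $\E\|\nabla f^{\rm id}(\bt_R)\|^2\le2C_0\gamma^{-1}K^{-1/7}+8Lb$.
\end{corollary}

\paragraph{Optimal Guarantees under Noise Containing Dephasing}

\begin{assumption}\label{as:deph}
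There is $\lambda\in(0,1]$ such that each $\cE_j$ factors as $\cE_j'\circ\mathcal Z_j$. Here $\cE'_j$ is a channel and $\mathcal Z_j(\rho)=(1-q)\rho+qH_j\rho H_j$, with $1-2q=e^{-\lambda/2}$.
\end{assumption}

Depolarizing noise, the gate noise in the experiments of \cite{KKMZ}, has this form.

\begin{theorem}\label{th:deph}
Under Assumption~\ref{as:deph}, the following hold for every $p$ and every fixed $\bt_0$.
\begin{enumerate}
\item With $c^2=\lambda$, we have $\E\|\nabla f_{c_R}(\bt_R)\|^2\le4/(\lambda\sqrt K)$. Here $f_{c_R}$ is the objective of the same circuit with $\lambda$ replaced by $\lambda+c_R^2\le2\lambda$.
\item With $c^2=\lambda K^{-1/4}$, we have $\E\|\nabla f(\hat\bt_R)\|^2\le6/(\lambda K^{1/4})$.
\item Let $T>0$ and $c^2=\lambda T/\sqrt K$, so that $\sum_k\alpha_k\ge\lambda T/2$. Let $y_0=\bt_0$ and $y_{k+1}=y_k-\alpha_k\nabla f_c(y_k)$ be exact gradient descent. Then for all $k<K$,
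\[
\big(\E|f(\hat\bt_k)-f_c(y_k)|^2\big)^{1/2}\le2\sqrt T\,e^{T}K^{-1/4}.
\]
\end{enumerate}
\end{theorem}

Part 1 of this theorem and part 2 of Theorem~\ref{th:general} are optimal up to absolute constants.

\begin{theorem}\label{th:lower}
Consider any algorithm that uses at most $N\ge1$ evaluations and outputs $\hat\bt$.
\begin{enumerate}
\item If $p\ge2\sqrt N/\lambda$, some circuit satisfying Assumption~\ref{as:deph} has
\[
\E\min_{0\le c^2\le\lambda}\|\nabla f_c(\hat\bt)\|^2\ge\frac1{300\lambda\sqrt N}.
\]
\item If $p\ge2\sqrt N$, some problem satisfying Assumption~\ref{as:eval} and $\|\nabla^2f\|_F\le\Lambda$ has $\E\|\nabla f(\hat\bt)\|^2\ge\Lambda(N^{-1/4}+b)/30$.
\end{enumerate}
\end{theorem}

\paragraph{A Lower Bound for the Parameter Shift Rule}

\begin{theorem}\label{th:psr}
Let $\lambda\in(0,1]$. Suppose that an algorithm accesses the circuit only through at most $p/1000$ single-shot PSR estimates, at adaptively chosen points and coordinates. Then its output $\hat\bt$ has $\E\|\nabla f(\hat\bt)\|^2\ge1/200$ on some circuit that satisfies Assumption~\ref{as:deph}.
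\end{theorem}

\paragraph{Discussion and Comparison}
\begin{enumerate}
\item[(1)] Part 1 of Theorem~\ref{th:deph} has the form of \eqref{eq:rcd}, with $p$ replaced by a constant times $1/\lambda$. It becomes the smaller bound when $p\lambda\gtrsim1$, that is, when a typical run suffers a gate error.
\item[(2)] Theorem~\ref{th:psr} shows that the upper bounds do not come from noise flattening the landscape. Noisy circuits of any size can have gradients of constant norm at a constant fraction of points. The gradient is then spread over many coordinates, each too small for the PSR to resolve.
\item[(3)] In part 3 of Theorem~\ref{th:deph}, $f_c$ is the device objective with its dephasing multiplied by $1+T/\sqrt K$. Over a fixed horizon, two shots per step thus give the objective values that exact gradients give at nearly the same noise level. This is consistent with the experiments of \cite{KKMZ}.
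\item[(4)] Under Assumption~\ref{as:deph} we may take $\Lambda=\sqrt2/\lambda$ in Theorem~\ref{th:general}. A further bias $b$ of any origin, such as drift, then leaves a floor of $O(b/\lambda)$.
\end{enumerate}

\section{A Discussion and Conclusion}\label{sec:conc}

The Kraus span, which decides whether a noisy gate permits Heisenberg-limited sensing, also decides whether the worst-case number of shots needed for training grows with the number of parameters. When it does not grow, a two-shot form of SPSA achieves a bound independent of $p$.

The results have the following limits. They count shots, while the length of a shot and the classical work still grow with $p$. They concern stationarity and do not assert global optimality. On a barren plateau \cite{McClean,Wang}, a useful $\epsilon$ is itself very small. In Corollary~\ref{cor:ideal}, $L$ and $b$ may grow with the circuit. The lower bounds are worst-case and black-box, and the one in Theorem~\ref{th:dich} uses error correction in the channels $\cW_j$.

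We have not determined the optimal exponent when stationarity is required at exactly the device's noise level. Under Assumption~\ref{as:deph}, the number of shots for large $p$ lies between the second and the fourth power of $1/(\lambda\epsilon^2)$. We do not expect the seventh power that follows from Theorem~\ref{th:span} to be sharp.

\appendix
\section{Appendix: Proofs of Theoretical Results}\label{app:proofs}

Throughout, $g_k=\nabla f_{c_k}(\bt_k)$, and $\E_k$ denotes expectation given the history before $\bD_k$ is drawn. By \eqref{eq:schedule}, $c^2/2\le c_k^2\le c^2$. Hence
\begin{equation}\label{eq:gains}
\frac{c^2}{2\sqrt K}\le\alpha_k\le\frac{c^2}{\sqrt{2K}},\qquad \frac a{c_k}\le\frac1{\sqrt K}.
\end{equation}

\subsection{The Descent Identity}

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:eval},
\[
\E_kf_{c_{k+1}}(\bt_{k+1})\le f_{c_k}(\bt_k)-\frac{\alpha_k}2\|g_k\|^2+\frac{ab^2}{2c_k}.
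\]
If $b=0$, the right side can be replaced by $f_{c_k}(\bt_k)-\alpha_k\|g_k\|^2$.
\end{lemma}

\begin{proof}
Condition on the history. Put $G(z)=f(\bt_k+c_kz)$ and $r=a/c_k$. Write $h^o(z)=(h(z)-h(-z))/2$ for the odd part of $h$, and $\langle\cdot,\cdot\rangle$ for the Gaussian inner product.

The function $m(z)=\E_k[s_k\mid\bD_k=z]$ equals $G^o+\beta$ for some $\beta$ with $|\beta|\le b$. The direction $Z_k=-s_k\bD_k$ equals $z$ when $(\bD_k,s_k)$ is $(z,-1)$ or $(-z,1)$. Its density with respect to $N(0,I)$ is therefore
\begin{equation}\label{eq:density}
\frac{1-m(z)}2+\frac{1+m(-z)}2=1-G^o(z)-\beta^o(z).
\end{equation}
Since $c_{k+1}^2+a^2=c_k^2$, we have $f_{c_{k+1}}(\bt_k+az)=T_rG(z)$. The operator $T_r$ preserves means and parity, and $\langle1,G\rangle=f_{c_k}(\bt_k)$. Integrating against \eqref{eq:density} gives the identity
\begin{equation}\label{eq:identity}
\E_kf_{c_{k+1}}(\bt_{k+1})=f_{c_k}(\bt_k)-\langle G^o,T_rG^o\rangle-\langle\beta^o,T_rG^o\rangle .
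\end{equation}
By (G3), $0\preceq T_r\preceq r$ on odd functions. Keeping only Hermite degree one and using (G1),
\[
\langle G^o,T_rG^o\rangle\ge r\|\E[G(\bD)\bD]\|^2=rc_k^2\|g_k\|^2=\alpha_k\|g_k\|^2 .
\]
This settles the case $b=0$. In general, Cauchy--Schwarz for the form $\langle\cdot,T_r\cdot\rangle$ gives $|\langle\beta^o,T_rG^o\rangle|\le\frac12\langle G^o,T_rG^o\rangle+\frac r2b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Sum Lemma~\ref{lem:descent} over $k$ and use $|f_{c_k}|\le1$ and \eqref{eq:gains}. This gives
\[
\sum_{k<K}\alpha_k\E\|g_k\|^2\le4+b^2\sqrt K,
\]
with $2$ on the right if $b=0$. The left side is at least $\frac12c^2\sqrt K\,\E\|g_R\|^2$, which yields the bounds in part 1. Monotonicity follows from $\E f(\hat\bt_k)=\E f_{c_k}(\bt_k)$.

For part 2, we have $\E_k\nabla f(\hat\bt_k)=g_k$. So (G2) gives $\E_k\|\nabla f(\hat\bt_k)\|^2\le\|g_k\|^2+c^2\Lambda^2$. The minimum of the resulting bound over $c$ is $2\Lambda(8/\sqrt K+2b^2)^{1/2}\le\Lambda(6K^{-1/4}+3b)$.
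\end{proof}

\paragraph{Remark}
For circuits and $b=0$, there is a similar identity for Spall's uniform $\bD\in\{\pm1\}^p$. Put $\bar f_c(\bt)=\E f(\bt+c\bD)$. Checking each Fourier mode shows that
\[
f(\bt+c\bD)=\sum_{S\subseteq[p]}(\tan c)^{|S|}\,\partial_S\bar f_c(\bt)\prod_{j\in S}\Delta_j .
\]
Take $0<a<c_k<\pi/2$ and $\cos c_{k+1}=\cos c_k/\cos a$. The same argument then shows that $\bar f_{c_k}(\bt_k)$ decreases in expectation by $\sum_{|S|\text{ odd}}(\tan a\tan c_k)^{|S|}(\partial_S\bar f_{c_k}(\bt_k))^2$.

\subsection{The Trajectory}

The next lemma splits the iterates into a Gaussian random walk, a sum of exact gradient steps, and a remainder whose norm is bounded independently of $p$.

\begin{lemma}\label{lem:couple}
Let $b=0$. The iterates can be realized together with independent vectors $\zeta_j\sim N(0,I)$, also independent of $\bt_0$, so that for $k\le K$,
\[
\bt_k=\bt_0+W_k-\sum_{j<k}\alpha_jg_j+M_k,\qquad W_k=a\sum_{j<k}\zeta_j,\qquad\E\|M_k\|^2\le c^2 .
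\]
\end{lemma}

\begin{proof}
By \eqref{eq:density}, the iterates form a Markov chain $\bt_{k+1}=\bt_k+aZ_k$, where $Z_k$ has density $1-G^o$. The relative entropy of this density is at most its $\chi^2$-divergence, which is $\langle G^o,G^o\rangle\le1$.

Given the past, draw $(Z_k,\zeta_k)$ from an optimal quadratic coupling. Such a coupling can be chosen measurably in $\bt_k$ \cite[Corollary 5.22]{Villani}. By (G4), $\E_k\|Z_k-\zeta_k\|^2\le2$. The conditional law of $\zeta_k$ is always $N(0,I)$, which gives the stated independence.

By (G1), $\E_k[Z_k-\zeta_k]=-c_kg_k$. So $M_k=a\sum_{j<k}(Z_j-\zeta_j+c_jg_j)$ is a martingale, and $\E\|M_k\|^2\le2Ka^2=c^2$.
\end{proof}

\subsection{The Landscape under the Kraus Span Condition}

In this subsection Assumption~\ref{as:span} holds. Purify $\rho_0$, and replace every channel by a Stinespring isometry with its own environment. For $\cE_j$ take $V_j=\sum_lE_l\otimes|l\rangle$. With $Q_j$ acting on that environment, the assumption reads $V_j^\dagger Q_jV_j=H_j$. The final vector $\Psi$ satisfies $f=\langle\Psi|O|\Psi\rangle$.

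The first lemma is the channel extension argument of metrology \cite{FI,DM}, written for several parameters.

\begin{lemma}\label{lem:grad}
We have $\|\nabla f\|^2\le1/\gamma$ everywhere.
\end{lemma}

\begin{proof}
Let $D_j=Q_jV_j-V_jH_j$. Then $V_j^\dagger D_j=0$ and $D_j^\dagger D_j=V_j^\dagger Q_j^2V_j-I\preceq I/\gamma$. Let $\delta_j$ be the vector obtained from $\Psi$ by replacing $V_j$ with $D_j$, so that $\|\delta_j\|^2\le1/\gamma$. For $i<j$ we have $\langle\delta_i|\delta_j\rangle=0$: the isometries after gate $j$ cancel and leave the factor $V_j^\dagger D_j$.

Now $\partial_j\Psi=\frac\im2(\delta_j-Q_j\Psi)$. The number $\langle\Psi|OQ_j|\Psi\rangle$ is real, because $O$ and $Q_j$ are commuting Hermitian operators. Hence $\partial_jf=-\operatorname{Im}\langle\Psi|O|\delta_j\rangle$, and Bessel's inequality completes the proof.
\end{proof}

The next lemma gives Fourier decay with no restriction on the $\cW_j$. It encodes a shift of an angle by $\pi$ in two non-orthogonal states, in the spirit of \cite{DFY}. It then bounds a maximal correlation for product states, in the spirit of \cite{Beigi}.

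\begin{lemma}\label{lem:fourier}
We have $\sum_\omega e^{\gamma|\omega|/2}|\hat f(\omega)|^2\le1$.
\end{lemma}

\begin{proof}
By continuity we may assume $\gamma<1$. Fix $\bt$, and put $G(x)=f(\bt+\pi x)$ for $x\in\{0,1\}^p$.

Consider gate $j$, drop its index, and let $U=e^{-\im\theta H/2}$. The contraction $\sqrt\gamma\,Q$ is the $|0\rangle\langle0|$ block of a unitary $\tilde Q$ on the environment and one extra qubit. The maps
\[
A_0=VU\otimes|0\rangle,\qquad A_1=\tilde Q\,(VHU\otimes|0\rangle)
\]
are Stinespring isometries of $\cE\circ\cU(\theta)$ and $\cE\circ\cU(\theta+\pi)$. They satisfy
\[
A_0^\dagger A_1=\sqrt\gamma\,U^\dagger V^\dagger QVHU=\sqrt\gamma\,I .
\]
For $u\in\{0,1\}$ set $\mu_u=(1+(-1)^u\sqrt\gamma)/2$ and $J_u=(A_0+(-1)^uA_1)/(2\sqrt{\mu_u})$. Then
\[
J_u^\dagger J_v=\delta_{uv}I,\qquad A_x=\sqrt{\mu_0}\,J_0+(-1)^x\sqrt{\mu_1}\,J_1 .
\]

For $u\in\{0,1\}^p$, let $\chi_u$ be the final vector obtained by inserting $J_{u_j}$ at gate $j$ for every $j$. Let $\mu_u=\prod_j\mu_{u_j}$. The $\chi_u$ are orthonormal and do not depend on $x$. The purified output at $\bt+\pi x$ is $\sum_u(-1)^{u\cdot x}\sqrt{\mu_u}\,\chi_u$. With $O_{uv}=\langle\chi_u|O|\chi_v\rangle$, the Walsh coefficient of $G$ at $S\in\{0,1\}^p$ is therefore
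\[
\hat G(S)=\sum_u\sqrt{\mu_u\mu_{u\oplus S}}\;O_{u,u\oplus S}.
\]
We have $\sum_u\sqrt{\mu_u\mu_{u\oplus S}}=(1-\gamma)^{|S|/2}$. So Cauchy--Schwarz gives
\[
\sum_S\frac{|\hat G(S)|^2}{(1-\gamma)^{|S|/2}}\le\sum_{u,v}\sqrt{\mu_u\mu_v}\,|O_{uv}|^2\le\sum_{u,v}\frac{\mu_u+\mu_v}2|O_{uv}|^2\le1 .
\]
The last step holds because every row and column of $(O_{uv})$ has norm at most $1$.

Finally, $\hat G(S)=\sum_{\operatorname{supp}\omega=S}\hat f(\omega)e^{\im\omega\cdot\bt}$. Average over uniform $\bt$ and use $1-\gamma\le e^{-\gamma}$.
\end{proof}

Lemma~\ref{lem:fourier} is an average-case statement, whereas an optimizer seeks out atypical points. The next lemma controls the effect of smoothing at \emph{every} point near a typical one.

\begin{lemma}\label{lem:near}
There is a function $B\ge0$ on the torus $(\R/2\pi\mathbb Z)^p$, with mean at most $6$, such that for all $u,v\in\R^p$ and all $c^2\le\gamma/16$,
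\[
\sqrt\gamma\,\|\nabla f_c(u+v)-\nabla f(u+v)\|\le\frac{80c^2}\gamma\Big(1+\log_2(1+B(u))+\frac{6\|v\|^2}\gamma\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the Laplacian, so that $f_c=e^{c^2\mathcal L/2}f$. Writing $c^2=\gamma t/16$, we have
\[
\Phi(t):=\sqrt\gamma\,\nabla f_c(u+v)=\sum_{j\ge0}t^jw_j(u+v),\qquad w_j=\sqrt\gamma\,\frac{(\gamma/32)^j}{j!}\nabla\mathcal L^jf .
\]
By Lemma~\ref{lem:grad}, $\|\Phi(t)\|\le1$ on $[0,1]$.

Each $w_j$ is entire. Taylor expansion and Cauchy--Schwarz give
\[
\|w_j(u+v)\|\le\sum_{i\ge0}\frac{\|v\|^i}{i!}\|\nabla^iw_j(u)\|_F\le e^{4\|v\|^2/\gamma}B_j(u),
\]
where $B_j(u)^2=\sum_{i\ge0}\frac{(\gamma/8)^i}{i!}\|\nabla^iw_j(u)\|_F^2$. Put $y=\gamma|\omega|/8$. By Parseval's identity, the mean of $B_j^2$ over the torus is
\[
16^{-j}\sum_\omega8y\Big(\frac{y^j}{j!}\Big)^2e^y|\hat f(\omega)|^2\le8\cdot16^{-j}\sum_\omega e^{4y}|\hat f(\omega)|^2\le8\cdot16^{-j}.
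\]
The last step is Lemma~\ref{lem:fourier}. Hence $B=\sum_j2^jB_j$ has mean at most $2\sqrt8<6$, and
\[
\sum_j2^j\|w_j(u+v)\|\le e^{4\|v\|^2/\gamma}B(u).
\]

Let $n\ge1$ be the least integer with $2^n\ge e^{4\|v\|^2/\gamma}B(u)$. It is at most the expression in parentheses in the statement. Also $\sum_{j>n}\|w_j(u+v)\|\le1$. So the Taylor polynomial $P$ of $\Phi$ of degree $n$ satisfies $\|\Phi(t)-P(t)\|\le t$ and $\|P(t)\|\le2$ on $[0,1]$.

Markov's inequality for polynomials of degree $n$ on $[0,1]$ states that $\max|P'|\le2n^2\max|P|$. Applied in each direction, it gives $\|P'\|\le4n^2$. Thus $\|\Phi(t)-\Phi(0)\|\le5n^2t$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:span}]
By Theorem~\ref{th:general},
\begin{equation}\label{eq:first}
\E\|g_R\|^2\le\frac4{c^2\sqrt K}=\frac{64}{\gamma K^{1/7}} .
\end{equation}
It remains to compare $g_k$ with $\nabla f(\bt_k)$.

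Let $X_j=\alpha_j\|g_j\|^2$ and $Y=\sum_{j<K}X_j$. Lemma~\ref{lem:descent} gives $\E_k\sum_{j\ge k}X_j\le2$ for every $k$. We have $Y^4\le4!\sum_{j_1\le\dots\le j_4}X_{j_1}\cdots X_{j_4}$. Conditioning successively, starting with the sum over $j_4$, we obtain $\E Y^4\le4!\,2^4$.

Use Lemma~\ref{lem:couple} to write $\bt_k=u_k+v_k$, with
\[
u_k=\bt_0+W_k,\qquad v_k=M_k-\sum_{j<k}\alpha_jg_j .
\]
Since $W_k$ is independent of $\bt_0$, the point $u_k$ is uniform on the torus. So $\E B(u_k)\le6$, and $\log_2(1+B(u_k))$ has a fourth moment bounded by an absolute constant. By Cauchy--Schwarz and \eqref{eq:gains},
\[
\Big\|\sum_{j<k}\alpha_jg_j\Big\|^2\le Y\sum_j\alpha_j\le\frac{\gamma K^{1/7}}{16}\,Y .
\]

On the event $\|M_k\|^2\le\gamma$, we therefore have $\|v_k\|^2/\gamma\le2+K^{1/7}Y$. On this event we apply Lemma~\ref{lem:near} with radius $c_k\le c$. The lemma holds for all $v$ at once, so the dependence between $u_k$ and $v_k$ does not matter. The complementary event has probability at most $c^2/\gamma\le K^{-5/14}$. There we use $\gamma\|g_k-\nabla f(\bt_k)\|^2\le4$, which follows from Lemma~\ref{lem:grad}. For an absolute constant $C_1$, we obtain
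\[
\gamma\,\E\|g_k-\nabla f(\bt_k)\|^2\le C_1K^{-5/7}K^{4/7}+4K^{-5/14}\le(C_1+4)K^{-1/7}.
\]
Average over $k$ and combine with \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ideal}]
The function $h=f-f^{\rm id}$ is bounded by $b$ and has a $2L$-Lipschitz gradient. A central difference of half-width $t$ gives $\|\nabla h\|\le b/t+Lt$ for every $t>0$. So $\|\nabla h\|^2\le4Lb$. Now use $\|\nabla f^{\rm id}\|^2\le2\|\nabla f\|^2+2\|\nabla h\|^2$.
\end{proof}

\subsection{Noise Containing Dephasing}

\begin{proof}[Proof of Theorem~\ref{th:deph}]
For a standard normal scalar $\zeta$, we have $\E\,\cU_j(\sqrt\lambda\,\zeta)=\mathcal Z_j$. Indeed, both channels multiply the blocks between the two eigenspaces of $H_j$ by $e^{-\lambda/2}$ and fix the other blocks. Hence $f=h_{\sqrt\lambda}$, where $h$ is the objective of the circuit with $\cE_j'$ in place of $\cE_j$, and $f_c=h_{\sqrt{\lambda+c^2}}$. Since $|h|\le1$, (G1) gives
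\[
\|\nabla f\|\le\lambda^{-1/2},\qquad\|\nabla^2f\|_F\le\Lambda:=\sqrt2/\lambda .
\]
The same bounds hold for every $f_c$. Parts 1 and 2 now follow from Theorem~\ref{th:general} with $b=0$.

For part 3, use Lemma~\ref{lem:couple} and set $\eta_k=\bt_k-y_k-W_k$. Then
\[
\eta_k=M_k-\sum_{j<k}\alpha_j\big[\nabla f_{c_j}(y_j+W_j+\eta_j)-\nabla f_c(y_j)\big].
\]
The points $y_j$ are deterministic, and $W_j\sim N(0,(c^2-c_j^2)I)$. So $\nabla f_{c_j}(y_j+W_j)$ has mean $\nabla f_c(y_j)$, and by (G2) its root mean square deviation is at most $c\Lambda$.

Let $d_k=c+(\E\|\eta_k\|^2)^{1/2}$. Since $\nabla f_{c_j}$ is $\Lambda$-Lipschitz,
\[
d_k\le2c+\Lambda\sum_{j<k}\alpha_jd_j .
\]
By \eqref{eq:gains}, $\Lambda\sum_j\alpha_j\le T$, so induction gives $d_k\le2ce^T$.

Finally, $\hat\bt_k$ has the law of $y_k+(W_k+c_k\zeta_k)+\eta_k$, and the middle term is $N(0,c^2I)$. By (G2) and the Lipschitz bound on $f$, the root mean square of $f(\hat\bt_k)-f_c(y_k)$ is at most $d_k/\sqrt\lambda\le2\sqrt T\,e^TK^{-1/4}$.
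\end{proof}

\subsection{Lower Bounds for All Algorithms}

We use Assouad's method on one family of functions.

\begin{lemma}\label{lem:assouad}
Let $d=\lceil\sqrt N\rceil$ and $0<A\le\frac12$. For $\phi\in\{0,\pi/2\}^d$, put
\[
h^\phi(x)=\frac Ad\sum_{j=1}^d\cos(x_j-\phi_j).
\]
Suppose that an algorithm makes $N$ adaptive queries, where a query at $x$ returns a sign with mean $h^\phi(x)$, and outputs $\hat x$. Then $\E\|\nabla h^\phi(\hat x)\|^2\ge A^2/(5d)$ for some $\phi$.
\end{lemma}

\begin{proof}
Signs with means $m$ and $m'$ have relative entropy at most $(m-m')^2/(1-m'^2)$. Changing $\phi_j$ alone changes any mean by at most $\sqrt2A/d$, and all means lie in $[-\frac12,\frac12]$. By the chain rule, the two transcripts have relative entropy at most $2N/(3d^2)\le2/3$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt3$.

Since $\sin^2x+\sin^2(x-\pi/2)=1$, the average of $\E\sin^2(\hat x_j-\phi_j)$ over the two values of $\phi_j$ is at least $(1-1/\sqrt3)/2>1/5$. Sum over $j$ and average over $\phi$.
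\end{proof}

These functions are realized by circuits. Take $d$ qubits in the state $|+\rangle$. Apply $m$ rotations generated by $Z$ to each, and follow every rotation by dephasing of strength $\lambda\ge0$. Pick a uniformly random qubit $j$ and measure $\cos\phi_j\,X+\sin\phi_j\,Y$. Report the outcome, flipped with probability $1/4$. If $x_j$ is the sum of the angles on qubit $j$, then $f(\bt)=h^\phi(x)$ with $A=\frac12e^{-m\lambda/2}$. If $p>md$, the remaining rotations act on an unused qubit.

For this circuit, $f_c=e^{-mc^2/2}f$ and $\|\nabla f\|^2=m\|\nabla h^\phi\|^2$. So for every algorithm with $N$ shots, some $\phi$ satisfies
\begin{equation}\label{eq:hard}
\E\|\nabla f(\hat\bt)\|^2\ge\frac{me^{-m\lambda}}{20d},\qquad\text{where } d\le2\sqrt N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For part 1, take $m=\lfloor1/\lambda\rfloor$. Then $md\le p$ and $m\lambda\in[\frac12,1]$, so $me^{-2m\lambda}\ge e^{-2}/\lambda$. Passing from $f$ to $f_c$ with $c^2\le\lambda$ multiplies the squared gradient by at least $e^{-m\lambda}$. Thus \eqref{eq:hard} gives the bound $1/(40e^2\lambda\sqrt N)$, and $40e^2<300$.

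For part 2, first take $f(\bt)=h^\phi(\nu\theta_1,\dots,\nu\theta_d)$ with $A=\frac12$ and $\nu^2=2\Lambda\sqrt d$. Then $\|\nabla^2f\|_F\le\Lambda$, and Lemma~\ref{lem:assouad} gives the bound $\nu^2/(20d)\ge\Lambda N^{-1/4}/15$. Next, if $b>0$, take $f(\bt)=b\cos(\sqrt{\Lambda/b}\,\theta_1-\phi)$ with $\phi\in\{0,\pi/2\}$, and answer every query with $0$. The two squared gradients sum to $\Lambda b$ at every point, so one of them has expectation at least $\Lambda b/2$. The larger of the two bounds is at least $\Lambda(N^{-1/4}+b)/30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
Suppose that $\cS(\cE)$ is full. The real-linear map $Q\mapsto\sum Q_{ll'}E_l^\dagger E_{l'}$ then sends the Hermitian matrices onto the Hermitian matrices, so it has a bounded right inverse. Every generator has norm one. Assumption~\ref{as:span} therefore holds with a $\gamma$ that depends only on $\cE$, and Theorem~\ref{th:span} gives part 1.

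For part 2 we use the code construction of \cite{ZZPJ}, with the generator chosen so that it preserves the code. The space $\cS(\cE)$ contains $I$ and is closed under adjoints. If it is not full, some nonzero traceless Hermitian matrix is orthogonal to it. After scaling, write this matrix as $\sigma_0-\sigma_1$, where $\sigma_0,\sigma_1$ are states with orthogonal supports. Let $H$ equal $+1$ on the support of $\sigma_0$ and $-1$ on its orthogonal complement.

Let $|\bar0\rangle,|\bar1\rangle$ be purifications of $\sigma_0,\sigma_1$ with orthogonal supports on the ancilla. Then, for all $l,l'$,
\[
\langle\bar0|E_l^\dagger E_{l'}|\bar1\rangle=0,\qquad\langle\bar0|E_l^\dagger E_{l'}|\bar0\rangle=\langle\bar1|E_l^\dagger E_{l'}|\bar1\rangle .
\]
These are the Knill--Laflamme conditions \cite{KL}. They guarantee a channel $\mathcal R$ that inverts $\cE$ on the span of $|\bar0\rangle$ and $|\bar1\rangle$. On that span, $H$ acts as the logical $Z$. So $\mathcal R\circ\cE\circ\cU(t)$ is a noiseless logical rotation for every $t$.

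Placing $\mathcal R$ in the channels $\cW_j$, we realize the circuit of \eqref{eq:hard} with $\lambda=0$. If $N\le p^2$, then $d\le p$, and we may take $m=\lfloor p/d\rfloor\ge p/(2d)$. An algorithm that succeeds with $N$ shots must then have $\epsilon^2\ge p/(40d^2)\ge p/(160N)$. This proves part 2.

For a Pauli channel, $\cS(\cE)$ is spanned by Pauli strings. If $H$ lies in it, Theorem~\ref{th:span} applies. Otherwise $H$ is orthogonal to it, and the construction with $\sigma_0-\sigma_1\propto H$ has generator $H$.
\end{proof}

\subsection{The Lower Bound for the Parameter Shift Rule}\label{app:psr}

\begin{proof}[Proof of Theorem~\ref{th:psr}]
Choose $\psi,\phi_1,\dots,\phi_p$ independently and uniformly from $\{0,\pi/2\}$. Take $p$ qubits in $|+\rangle$. On qubit $j$, apply a $Z$-rotation by $\theta_j$ and dephasing of strength $\lambda$, and measure $\cos\phi_j\,X+\sin\phi_j\,Y$. The outcomes $z_j$ are independent signs with means $m_j=e^{-\lambda/2}\cos(\theta_j-\phi_j)$.

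Report a sign with mean $\frac12\cos(\psi+\kappa\sum_jz_j)$, where $\kappa=\arctan(p^{-1/2})$. Then
\[
f=\operatorname{Re}(e^{\im\psi}\Gamma),\qquad\Gamma(\bt)=\frac12\prod_j(\cos\kappa+\im m_j\sin\kappa).
\]
Each factor has modulus between $\cos\kappa$ and $1$. Hence
\[
\frac{e^{-\lambda}}4\sin^2\kappa\,\cos^{2p-2}\kappa\,\sin^2(\theta_j-\phi_j)\le|\partial_j\Gamma|^2\le\frac1{4p}.
\]
In particular, $\|\nabla f\|^2\le\frac14$ everywhere. Averaging over $\psi$ turns $(\partial_jf)^2$ into $|\partial_j\Gamma|^2/2$. So at every fixed point, the average of $\|\nabla f\|^2$ over $(\psi,\phi)$ is at least
\[
\frac{e^{-\lambda}}{16}\,p\sin^2\kappa\,\cos^{2p-2}\kappa=\frac{e^{-\lambda}}{16}\Big(1+\frac1p\Big)^{-p}\ge\frac1{16e^2}.
\]
The same bound holds at the output of the algorithm if all its queries are answered by fair coins, since that output is independent of $(\psi,\phi)$.

A true PSR estimate is a sign with mean $\partial_jf$. Its relative entropy with respect to a fair coin is at most $1/(4p)$. After at most $p/1000$ queries, the true transcript is within total variation distance $8000^{-1/2}$ of the fair one. The true average is therefore at least $\frac1{16e^2}-\frac14\,8000^{-1/2}>\frac1{200}$, and some instance attains it.
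\end{proof}

The same circuit has a large Hessian trace. At $\bt=\phi$, the $p$ numbers $\partial_j^2\Gamma$ are equal and have modulus at least $1/(2e\sqrt p)$. A suitable real $\psi$ then gives $\Tr\nabla^2f\ge\sqrt p/(2e)$.

\section{Noise Channels That Satisfy the Assumptions}\label{app:noise}

\begin{enumerate}
\item[(1)] \emph{Dephasing along the generator.} The Kraus operators are $\sqrt{1-q}\,I$ and $\sqrt q\,H$. Assumption~\ref{as:span} holds with $Q=X/(2\sqrt{q(1-q)})$, and it is preserved when any channel is applied afterwards. Thus Assumption~\ref{as:deph} implies Assumption~\ref{as:span} with $\gamma=1-e^{-\lambda}$.
\item[(2)] \emph{Depolarizing noise.} The qubit channel $\rho\mapsto(1-q)\rho+qI/2$ is a composition of dephasings along any three orthogonal axes, each with contraction factor $\sqrt{1-q}\le e^{-q/2}$. Assumption~\ref{as:deph} holds with $\lambda=q$ for every rotation axis.
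\item[(3)] \emph{Full-rank noise.} If $\cE$ has a positive definite Choi matrix, then $\cE\circ\mathcal Z_j^{-1}$ is still completely positive for small $\lambda$. Assumption~\ref{as:deph} holds for some $\lambda>0$.
\item[(4)] \emph{Amplitude damping.} With decay probability $q>0$, we have $E_1^\dagger E_1=q|1\rangle\langle1|$ and $E_0^\dagger E_1=\sqrt q\,|0\rangle\langle1|$. The Kraus span is full. The generator $Z$ is represented with $\|Q\|=2/q-1$, and an equatorial generator with $\|Q\|=q^{-1/2}$. So $\gamma=q^2/4$ works for every axis.
\item[(5)] \emph{Bit flips after $Z$-rotations.} The Kraus span is contained in $\operatorname{span}\{I,X\}$ and does not contain $Z$. This noise falls under part 2 of Theorem~\ref{th:dich}, whatever its strength.
\end{enumerate}

\end{document}
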